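# Active Inference for $U$-Statistics of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled ensembles, majority votes and pass@$r$ scores are $U$-statistics of large degree $r$, whereas the theory of active $U$-statistics treats $r$ as fixed. We ask how the estimator, the attainable accuracy and the best sampling rule depend on $r$. The normalized estimator of Wang, Huo, Peng and Zou (2026) can lose coverage once $r$ is of order $\sqrt n$. We introduce an exactly unbiased estimator that also weights the units *outside* each tuple. Its normalized form subtracts $r/n$ from every sampling probability and restores asymptotic normality for $r=o(n)$ under the usual conditions.

For bounded kernels and predictions with error probability at most $u(x)$, we determine the minimax mean squared error up to universal constants, for every $n$, $r$ and sampling rule. It is governed by the largest inverse probability among the mispredicted members of a random $r$-tuple. The optimal rule samples in proportion to the square root of $u$ after *capping* $u$ so that its mean is at most $1/r$. No sequential strategy improves on it by more than a constant factor. Every mixture of the uncapped rule with uniform sampling can lose a factor of order $r^{1/3}$.

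## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d. with law $P$, and let $h$ be a symmetric kernel of degree $r$. With all labels available, the parameter $\theta^*=\mathbb E\,h(Z_1,\dots,Z_r)$ is estimated by
$$U_n=\binom nr^{-1}\sum_{|R|=r}h(Z_R),\qquad Z_R=(Z_i)_{i\in R}.$$
Hoeffding (1948) showed that $\operatorname{Var}U_n\le (r/n)\operatorname{Var}h$, so the degree may be almost as large as the sample size. Large degrees arise when $h$ is a learner trained on $r$ examples, a vote among $r$ answers, or the indicator that one of $r$ attempts succeeds.

In active inference, we observe the covariates and the predictions $\hat Z_i=(X_i,\mu(X_i))$. The label $Y_i$ is revealed when $\xi_i=1$, where the $\xi_i\sim\operatorname{Ber}(\pi_i)$ are independent given the data and $\pi_i=\pi(X_i)$. The budget constraint is $n\mathbb E\pi(X)\le n_b$. Write $w=1/\pi$ and $\Delta(Z_R)=h(Z_R)-h(\hat Z_R)$, and let $\hat U_n$ be the $U$-statistic of the predictions, with mean $\theta^\mu$. Wang et al. (2026) propose the normalized augmented inverse probability weighted (AIPW) estimator
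$$\hat\theta_{\rm N}=\hat U_n+H_\pi[\Delta],\qquad H_\pi[f]=\frac{\sum_{|R|=r}f(Z_R)\prod_{i\in R}\xi_i/\pi_i}{\sum_{|R|=r}\prod_{i\in R}\xi_i/\pi_i}.\tag{1}$$
We set $H_\pi[f]=0$ if fewer than $r$ labels are collected. For fixed $r$, they derive a square-root sampling rule, which they stabilize by mixing it with uniform sampling.

We ask what remains of Hoeffding's rate $r/n$ when labels are acquired actively. The weight of one tuple has second moment $(\mathbb Ew)^r$. Without normalization, the weighted statistic has variance at least $r^2(\mathbb Ew-1)/n$ even for $h\equiv1$. One could discard labels until the sample is uniform, but this gives up the benefit of active sampling. Our contributions are the following.

- We construct an exactly unbiased estimator whose $k$-th Hoeffding component pays for only $k$ weights (Theorem 2.2).
- We show that (1) is centered at the parameter of a tilted law, and that replacing $\pi_i$ by $\pi_i-r/n$ removes the tilt (Theorems 2.3 and 2.4).
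- We find the minimax risk of every sampling rule at every degree, with no positivity or moment condition on the rule (Theorem 3.1).
- We give an explicit rule that is minimax up to a universal constant among all sequential labeling strategies (Theorem 3.2).

### 1.1 Related works

**$U$-statistics.** Growing degrees have been studied for fully labeled data by Mentch and Hooker (2016), Wager and Athey (2018), and Peng, Coleman and Mentch (2022). The closest work with weights is that of Thams et al. (2023). They resample one tuple with the product weights in (1) and transfer the level of a test when $r=o(\sqrt n)$. They also consider rejection sampling. Our concern is the estimation error of the average over all tuples.

Some of our ingredients have precedents. Product weights define a conditional Poisson design, whose inclusion probabilities differ from its weights (Hájek, 1964). For $r=1$, our shift resembles the bias correction for importance resampling of Skare, Bølviken and Holden (2003). Augmenting each argument of the kernel separately follows the bivariate semi-supervised estimator of Kim et al. (2024).

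**Active inference.** Zrnic and Candès (2024) obtain the square-root rule for means. Wang et al. (2026) and Ma and Candès (2026) optimize the asymptotic variance for $U$-statistics of fixed degree. Sarkar and Baichoo (2026) allocate labels for best-of-$k$ curves, where the target is linear in the labels once the scores are known. We are not aware of an earlier minimax bound or optimal rule that covers general kernels uniformly in the degree.

## 2 Active Inference for $U$-statistics of Large Degree

Throughout, $q=r/n$ and $C$ denotes a universal constant. We write $Pf=\int f\,dP$ and $\mathbb E[V;A]=\mathbb E[V\mathbf 1_A]$. The functions $\mu$ and $\pi$ are fixed before sampling, for example from an independent pilot study. The Hoeffding components of $h$ are
$$g_k(z_1,\dots,z_k)=\big\{(\delta_{z_1}-P)\otimes\dots\otimes(\delta_{z_k}-P)\otimes P^{\otimes(r-k)}\big\}h.$$
Thus $g_0=\theta^*$, $h(z_{[r]})=\sum_{S\subset[r]}g_{|S|}(z_S)$, and $\operatorname{Var}h=\sum_{k\ge1}\binom rk\mathbb Eg_k^2$.

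### 2.1 Complement-weighted $U$-statistic

Choose a set $A$ of covariate values at which the prediction will be used. Represent unit $i$ by the signed measure
$$M_i=\xi_iw_i\,\delta_{Z_i}+\mathbf 1\{X_i\in A\}(1-\xi_iw_i)\,\delta_{\hat Z_i}.\tag{2}$$
Its total mass $a_i$ equals $1$ on $A$ and $\xi_iw_i$ off $A$. With $M_R=\bigotimes_{i\in R}M_i$, define for $r<n$
$$T[h]=\binom nr^{-1}\sum_{|R|=r}(M_Rh)\prod_{j\notin R}\frac{n-ra_j}{n-r}.\tag{3}$$
If $A=\emptyset$ and the last product is omitted, this is the usual inverse probability weighted $U$-statistic. The product has mean one. Its purpose is to cancel the fluctuation of the total weight, which is otherwise raised to the $r$-th power.

**Proposition 2.1 (Unbiasedness).** *If $\pi>0$, then $\mathbb E\{T[h]\mid Z_1,\dots,Z_n\}=U_n$.*

Indeed, given the data the $M_i$ are independent with means $\delta_{Z_i}$, and each $a_j$ has mean one. We state the variance bound for general $M_i$, since several choices will be needed.

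**Theorem 2.2 (Linearization at every degree).** *Let $M_1,\dots,M_n$ be i.i.d. random signed measures with mean $P$ and square-integrable total variation. Let $a_i$ be their total masses, and set*
$$\eta=8q\operatorname{Var}(a_1),\qquad \zeta_k=\mathbb E(M_{[k]}g_k)^2,\qquad\zeta_0=\theta^{*2}.$$
*If $q\le1/2$, $\eta\le1$ and $h$ is bounded, then $T[h]=\theta^*+q\sum_iM_ig_1+\mathrm{Rem}$. The remainder is centered, is uncorrelated with the linear term, and satisfies*
$$\mathbb E\,\mathrm{Rem}^2\le16\sum_{k=0}^r\eta^{(2-k)_+}\binom rk(6q)^k\zeta_k.\tag{4}$$

For $A=\emptyset$ we have $\zeta_k=\mathbb E[g_k^2w_1\cdots w_k]$. For comparison, the coefficient of $\mathbb Eg_k^2$ in $\operatorname{Var}U_n$ lies between $\binom rk(q/3)^k$ and $\binom rkq^k$.

### 2.2 Normalization and asymptotic normality

Take $A=\emptyset$ and suppose $\pi\ge\pi_{\min}>q$. Factoring $\prod_{j\le n}(1-qa_j)$ out of (3) and using $a_i/(1-qa_i)=\xi_i/(\pi_i-q)$ gives
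$$T[f]/T[1]=H_{\pi-q}[f].$$
This leads to the *shifted* estimator
$$\hat\theta_{\rm S}=\hat U_n+H_{\pi-r/n}[\Delta].$$
The correction term can be computed by simulation. Keep each labeled unit with probability $q/\pi_i$, accept the draw if exactly $r$ units are kept, and average $\Delta$ over the accepted draws.

In this subsection all objects may depend on $n$. Let $g_1^\mu$ be the first Hoeffding component of $h$ under the law of $\hat Z$. Define
$$\psi_i=g_1^\mu(\hat Z_i)+\xi_iw_i\{g_1(Z_i)-g_1^\mu(\hat Z_i)\},$$
$$\sigma_n^2=\frac{r^2}{n}\operatorname{Var}\psi_1=\frac{r^2}n\Big(\mathbb Eg_1(Z)^2+\mathbb E\big[(w-1)\{g_1(Z)-g_1^\mu(\hat Z)\}^2\big]\Big).$$

**Theorem 2.3 (CLT for the shifted estimator).** *Suppose $\beta=r/(n\pi_{\min})\to0$ and $\kappa^2=\operatorname{Var}h(Z_{[r]})+\operatorname{Var}h(\hat Z_{[r]})<\infty$. Then*
$$\hat\theta_{\rm S}=\theta^*+\frac rn\sum_{i=1}^n\psi_i+O_p(\beta\kappa).\tag{5}$$
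*If also $\beta\kappa=o(\sigma_n)$ and the $\psi_i$ satisfy Lindeberg's condition, then $(\hat\theta_{\rm S}-\theta^*)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.*

The variance is the fixed-degree expression of Wang et al., with centered projections. Suppose $\pi_{\min}$ is bounded below and $\kappa^2=O(\operatorname{Var}h(Z_{[r]}))$. Then $\beta\kappa=o(\sigma_n)$ follows from $\operatorname{Var}h/(n\mathbb Eg_1^2)\to0$, the variance-ratio condition that Peng et al. (2022) use for fully labeled data.

To obtain a confidence interval, split the sample into a fixed number $J\ge2$ of equal batches, and let $\hat s^2$ be the sample variance of the $J$ shifted estimators. Applying (5) to the whole sample and to each batch gives $\sqrt J(\hat\theta_{\rm S}-\theta^*)/\hat s\xrightarrow{d}t_{J-1}$.

The next result shows that the shift is needed.

**Theorem 2.4 (Bias of the unshifted estimator).** *Suppose $\beta\to0$. Let $\lambda$ solve $\mathbb E[\lambda\pi/(\pi+\lambda)]=q$, and let $\tilde P$ have density proportional to $\pi/(\pi+\lambda)$ with respect to $P$. If $h$ has mean $\tilde\theta$, variance $\tilde\kappa^2<\infty$ and first component $\tilde g_1$ under $\tilde P$, then*
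$$H_\pi[h]=\tilde\theta+\sum_{i=1}^n\frac{\lambda\xi_i}{\pi_i+\lambda}\tilde g_1(Z_i)+O_p(\beta\tilde\kappa).\tag{6}$$
*In particular, fix $P$ with $Y$ uniform on $\{-1,1\}$, fix $\pi$ bounded below, and take $\mu$ constant. Let $h$ be the majority vote, with $r$ odd and $r/\sqrt n\to\rho<\infty$. Then*
$$\frac{\hat\theta_{\rm N}-\theta^*}{\sigma_n}\xrightarrow{d}\mathcal N\Big(-\rho\,\frac{\mathbb E[Yw]}{\sqrt{\mathbb Ew}},\,1\Big).$$

In the same example, Theorem 2.3 gives a centered normal limit for $\hat\theta_{\rm S}$ whenever $r=o(n)$.

## 3 Optimal Sampling at Large Degree

The variance $\sigma_n^2$ depends on the unknown projection $g_1$, and it describes the error only when the linear term dominates. We now give finite-sample results that use only a bound on the reliability of the predictions.

Fix the law of $X$, the predictor $\mu$, and a function $u:\mathcal X\to[0,1]$. Assume that the label space has at least two points. Let $\mathcal P(u)$ contain all laws with this covariate distribution that satisfy
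$$\mathbb P\{Y\ne\mu(X)\mid X\}\le u(X).$$
The choice $u\equiv1$ places no restriction on the labels. All our lower bounds use the single kernel
$$h^\circ(z_1,\dots,z_r)=\mathbf 1\{y_i\ne\mu(x_i)\text{ for some }i\}.$$
For binary labels and $\mu\equiv0$, this is the pass@$r$ kernel. For real labels, the same proofs apply to the label-only kernel $\mathbf 1\{y_i=y_0\text{ for some }i\}$, where $y_0$ is not an atom of $\mu(X)$.

### 3.1 Minimax risk of a sampling rule

Given the covariates, let $\varepsilon_i\sim\operatorname{Ber}(u(X_i))$ be independent. With the conventions $0/0=0$ and $1/0=\infty$, define
$$W=\max_{i\le r}\frac{\varepsilon_i}{\pi(X_i)},\qquad \Psi_c=\frac rn\mathbb E[W;W\le c]+\mathbb P(W>c)^2,\qquad\Psi(\pi)=\inf_{0\le c<\infty}\Psi_c.$$

For a cutoff $c$, set $M_i=\delta_{\hat Z_i}$ when $w_i>c$. Otherwise use (2) with $A=\{u\le1/2\}$. If $r\le n/12$, let $\hat\theta_c$ be $\theta^\mu+T[\Delta]$ clipped to $[-1,1]$. If $r>n/12$, let $\hat\theta_c=\theta^\mu$.

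**Theorem 3.1 (Minimax risk of every sampling rule).** *For all $n$, $r$, $u$ and $\pi:\mathcal X\to[0,1]$:*

*(a) For every kernel with $|h|\le1$ and every $c$, $\ \sup_{P\in\mathcal P(u)}\mathbb E(\hat\theta_c-\theta^*)^2\le C\Psi_c$.*

*(b) For $h=h^\circ$, every estimator satisfies $\ \sup_{P\in\mathcal P(u)}\mathbb E(\hat\theta-\theta^*)^2\ge\Psi(\pi)/220$.*

The estimator uses $\theta^\mu$, which is determined by the covariate distribution. The proof also shows that the clipped $T[h]$, which does not need $\theta^\mu$, has risk at most $C(\Psi_c+r/n)$ for $r<n$.

When $u\equiv1$, we have $W=1/\min_{i\le r}\pi(X_i)$. In the worst case, a degree-$r$ parameter is therefore as hard to estimate as a mean from $n/r$ units, each labeled with the **minimum** of $r$ sampling probabilities. This holds although a given tuple is fully labeled only with their **product**.

### 3.2 Optimal sampling rule

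If $r\mathbb Eu\le1$, set $s=1$. Otherwise let $s$ solve
$$r\,\mathbb E\min\{u(X),s\}=1.$$
Put $\bar u=\min\{u,s\}$ and $K=\{\bar u\ge1/n_b\}$. The *capped square-root rule* is
$$\pi^*(x)=\mathbf 1_K(x)\,\min\left\{1,\ \frac{n_b}n\cdot\frac{\sqrt{\bar u(x)}}{\mathbb E[\sqrt{\bar u};K]}\right\},$$
with $\pi^*=0$ if $\mathbb P(K)=0$. Define
$$\Psi^*=\Big(r\,\mathbb E\min\big\{\bar u,\sqrt{\bar u/n_b}\big\}\Big)^2+\frac{r^2\,\mathbb E\bar u}{n}.$$

A *sequential strategy* sees all the covariates and queries labels one at a time, using earlier answers and independent randomization. It has budget $n_b$ if its expected number of queries is at most $n_b$ under every $P\in\mathcal P(u)$.

**Theorem 3.2 (Optimal sampling probabilities at every degree).** *Suppose $r\le n$, $1\le n_b\le n$ and $n\mathbb Eu\ge1$.*

*(a) The rule $\pi^*$ meets the budget and $\Psi(\pi^*)\le3\Psi^*$. Under this rule, the parameter of every kernel with $|h|\le1$ can thus be estimated with risk at most $C\Psi^*$ over $\mathcal P(u)$.*

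*(b) For $h=h^\circ$, every sequential strategy with budget $n_b$, combined with any estimator, has worst-case risk at least $\Psi^*/440$.*

If a typical tuple contains at most one error, the cap is inactive, and on $K$ we recover the familiar rule $\pi\propto\sqrt u$. The cap falls as $r$ grows. Once $u\ge1/r$ everywhere and $r\le n_b$, the rule is uniform and the minimax risk is of order $r/n_b$. The rule does not depend on the kernel, so one labeled sample serves all bounded targets of degree $r$.

**Trimming.** The safeguard used by Wang et al. mixes a rule with uniform sampling. Applied to the uncapped square-root rule, it gives
$$\pi_\tau=\frac{n_b}n\Big(\tau\frac{\sqrt u}{\mathbb E\sqrt u}+1-\tau\Big).$$
No choice of $\tau$ can replace the cap.

**Proposition 3.3 (Loss from trimming).** *Let $r\ge8$, $\alpha=r^{-1/3}$ and $4r\le n_b\le\alpha n$. Suppose $u(X)$ takes the values $1,\alpha^2,0$ with probabilities $\alpha,\alpha,1-2\alpha$. Then $\Psi^*\le3r^{2/3}/n_b$, whereas $\Psi(\pi_\tau)\ge r/(4n_b)$ for every $\tau\in[0,1]$.*

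## 4 Discussion

A large degree calls for two changes to active inference: the weights should be shifted by $r/n$, and the uncertainty score should be capped before its square root is taken.

Three questions remain. First, our minimax bounds concern the worst bounded kernel and are sharp only up to constants. A particular smooth kernel may admit a smaller risk and a different rule. Second, the shifted estimator is easy to simulate, but (3) has signed weights when $A\ne\emptyset$, and we do not give an efficient algorithm for general kernels in that case. Third, we take the error bound $u$ as given, and the cost of learning it from the same budget is open.

## A Technical proofs

### A.1 Useful lemmas

We write $[z^j]F$ for the coefficient of $z^j$ in a polynomial $F$.

**Lemma A.1.** *Let $q=r/n\le1/2$, $p=\binom nrq^r(1-q)^{n-r}$, $x=q(1-q)/2$ and $\phi(z)=1-q+qz$. Set $d_{k,l}=[z^{r-k}](z-1)^l\phi(z)^{n-k-l}$. For $0\le k\le r$,*
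$$\sum_{l=0}^{n-k}\binom{n-k}lx^ld_{k,l}^2\le16p^2.$$

*Proof.* Put $m=n-k\ge n/2$. By Cauchy's formula, the vector with entries $\{\binom mlx^l\}^{1/2}d_{k,l}$ is the average over $|z|=1$ of the vectors with entries
$$\Big\{\binom mlx^l\Big\}^{1/2}z^{k-r}(z-1)^l\phi(z)^{m-l}.$$
On the circle, $|\phi(z)|^2=1-2x|z-1|^2$. By the binomial theorem, the vector at $z$ has Euclidean norm $(1-x|z-1|^2)^{m/2}$.

If $t\in[-1/2,1/2]$ is the angle of $z$ in full turns, then $|z-1|\ge4|t|$. Minkowski's inequality therefore bounds the sum in the lemma by
$$\Big(\int_{\mathbb R}e^{-8mxt^2}dt\Big)^2\le\frac1{2mx}\le\frac1{nx}.$$
Finally, $p^2\ge1/\{8nq(1-q)\}=1/(16nx)$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). ∎

**Lemma A.2.** *Let the $M_i$ be as in Theorem 2.2. Suppose $\mathbb E(M_1f)^2\le L\,Pf^2+\nu f^2$ for all bounded $f$, where $6qL\le1$ and $\nu$ is a measure of finite mass $|\nu|$. If $|h|\le1$, then*
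$$\sum_{k=1}^r\binom rk(6q)^k\zeta_k\le6qL\operatorname{Var}h+e^{24rq|\nu|}-1.$$

*Proof.* Applying the hypothesis to one unit at a time gives $\zeta_k\le(LP+\nu)^{\otimes k}g_k^2$. The left side is therefore at most
$$\sum_{\emptyset\ne S\subset[r]}\ \sum_{J\subset S}(6qL)^{|S\setminus J|}(6q)^{|J|}\int g_{|S|}(z_S)^2\,d\nu^{\otimes J}\,dP^{\otimes(S\setminus J)}.$$
The terms with $J=\emptyset$ sum to at most $6qL\operatorname{Var}h$.

Now fix $J\ne\emptyset$ and $z_J$. The functions $g_{|S|}(z_S)$, $S\supset J$, are orthogonal in the remaining variables under $P$. Their sum is obtained by applying $\delta_{z_j}-P$ to argument $j$ of $h$ for each $j\in J$, so it is bounded by $2^{|J|}$. The terms with this $J$ thus contribute at most $(24q|\nu|)^{|J|}$. Summing over $J\neq\emptyset$ gives $(1+24q|\nu|)^r-1$. ∎

The next lemma is an instance of Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

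**Lemma A.3.** *Let $b$ and $\delta$ be functions of $x$ with $0\le b\le u$, $r\mathbb Eb\le1$ and $0\le\delta\le1$. Suppose a sequential strategy satisfies*
$$\mathbb E\sum_{i\text{ queried}}b(X_i)\delta(X_i)^2\le1$$
*under every $P\in\mathcal P(u)$. Then for $h=h^\circ$ every estimator has worst-case risk at least $(r\mathbb E[b\delta])^2/220$.*

*Proof.* Fix a wrong label for each $x$. Let it occur with probability $b(x)/2$ under $P_0$ and $b(x)\{1-\delta(x)\}/2$ under $P_1$, and let $Y=\mu(x)$ otherwise. Both laws belong to $\mathcal P(u)$.

At overall error probability $t$, the parameter is $1-(1-t)^r$. Its derivative is at least $r/2$ on $[0,1/(2r)]$. The two parameters therefore differ by some $D\ge r\mathbb E[b\delta]/4$.

The Kullback–Leibler divergence of $P_1(\cdot\mid x)$ from $P_0(\cdot\mid x)$ is at most the $\chi^2$ divergence,
$$\frac{(b\delta/2)^2}{(b/2)(1-b/2)}\le b\delta^2,$$
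and is zero where $b=0$. Given the covariates and the past, a newly queried label has law $P_j(\cdot\mid X_i)$. The chain rule thus bounds the divergence between the two transcripts by $1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

For any value of the estimate, its two squared errors sum to at least $D^2/2$. The larger risk is hence at least $D^2(1-2^{-1/2})/4$, which gives the claim. ∎

### A.2 Proof of Theorem 2.2

Let $G_S=M_Sg_{|S|}$ for $S\subset[n]$ with $|S|\le r$. The Hoeffding decomposition gives $M_Rh=\sum_{S\subset R}G_S\prod_{i\in R\setminus S}a_i$. In the notation of Lemma A.1,
$$pT[h]=\sum_{|R|=r}q^r(M_Rh)\prod_{j\notin R}(1-qa_j)=\sum_Sq^{|S|}G_S\,[z^{r-|S|}]\prod_{j\notin S}\{1+qa_j(z-1)\}.$$
Substitute $1+qa_j(z-1)=\phi(z)+q(a_j-1)(z-1)$ and expand:
$$T[h]=\sum_{S\cap J=\emptyset}\frac{q^{|S|+|J|}d_{|S|,|J|}}p\;G_S\prod_{j\in J}(a_j-1).\tag{7}$$

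Because $q=r/n$, a $\operatorname{Bin}(n-1,q)$ variable takes each of the values $r-1$ and $r$ with probability $p$. Hence $d_{0,0}=d_{1,0}=p$ and $d_{0,1}=0$. The terms of (7) with $|S\cup J|\le1$ therefore sum to $\theta^*+q\sum_iM_ig_1$.

Each term of (7) depends only on the units in $S\cup J$, and it has mean zero in each of these units given the others. Terms with different unions are thus orthogonal. At most $2^{|I|}$ terms have a given union $I$. Cauchy–Schwarz within each union, together with independence, yields
$$\mathbb E\,\mathrm{Rem}^2\le\sum_{k=0}^r\binom nk(2q^2)^k\zeta_k\;p^{-2}\sum_{l\ge(2-k)_+}\binom{n-k}l\{2q^2\operatorname{Var}a_1\}^ld_{k,l}^2.$$
Since $2q^2\operatorname{Var}a_1\le\eta x$ and $\eta\le1$, Lemma A.1 bounds $p^{-2}$ times the inner sum by $16\eta^{(2-k)_+}$. Moreover,
$$\binom nkq^k\le \frac{r^k}{k!}\le3^k\binom rk,$$
because $\prod_{j<k}(1-j/r)\ge k!/k^k\ge3^{-k}$. This proves (4). ∎

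Adding the variance $rq\zeta_1$ of the linear term gives
$$\operatorname{Var}T[h]\le16\eta^2\theta^{*2}+17\sum_{k=1}^r\binom rk(6q)^k\zeta_k.\tag{8}$$

### A.3 Proofs of Theorems 2.3 and 2.4

*A common expansion.* Let $M_i=a_i\delta_{Z_i}$ with $0\le a_i\le B$, $\mathbb Ea_i=1$ and $qB\to0$. Put $Q=\mathbb EM_1$. Let a kernel $f$ have mean $f_0$, variance $\kappa_f^2$ and components $f_k$ under $Q$. Then $\eta\le8qB$ and $\zeta_k\le B^kQ^{\otimes k}f_k^2$. For large $n$, applying (4) to $f-f_0$ and to the constant $1$ gives
$$\Big\|T[f-f_0]-q\sum_ia_if_1(Z_i)\Big\|_2\le28qB\kappa_f,\qquad\|T[1]-1\|_2\le32qB.$$
For fixed $n$, both $T$ and the linear term are continuous maps from $L^2(Q^{\otimes r})$ to $L^2$. The first bound therefore extends from bounded to square-integrable $f$. The linear term has norm at most $\sqrt{qB}\,\kappa_f$, so
$$T[f]/T[1]=f_0+q\sum_ia_if_1(Z_i)+O_p(qB\kappa_f).\tag{9}$$
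The left side is the normalized statistic with unit weights $a_i/(1-qa_i)$. It is defined with probability tending to one.

*Theorem 2.3.* Apply (9) with $a_i=\xi_iw_i$, $B=1/\pi_{\min}$ and $f=\Delta$. Here $Q=P$, $f_0=\theta^*-\theta^\mu$, $f_1(Z)=g_1(Z)-g_1^\mu(\hat Z)$ and $\kappa_f\le\sqrt2\kappa$. Hoeffding's variance formula and the inequality $\binom rk/\binom nk\le q^k$ give
$$\Big\|\hat U_n-\theta^\mu-q\sum_ig_1^\mu(\hat Z_i)\Big\|_2\le q\kappa.$$
Adding the two expansions proves (5). The Lindeberg–Feller theorem gives the normal limit. ∎

*Theorem 2.4.* The function $\lambda\mapsto\mathbb E[\lambda\pi/(\pi+\lambda)]$ is continuous and strictly increasing. It is at most $q$ at $\lambda=q$, and at least $q$ at $\lambda=q/(1-\beta)$. Hence $q\le\lambda\le q/(1-\beta)$.

Take $a_i=\lambda\xi_i/\{q(\pi_i+\lambda)\}$. Then $Q=\tilde P$, $a_i\le2/\pi_{\min}$ for large $n$, and $a_i/(1-qa_i)=(\lambda/q)\xi_i/\pi_i$. Thus (9) is (6).

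In the example, $\theta^*=0$, and $\hat\theta_{\rm N}=H_\pi[h]$ whenever at least $r$ labels are collected. The mean of $Y$ under $\tilde P$ is $m=-q\mathbb E[Yw]+O(q^2)$.

For labels of mean $t$, the probability that $r-1$ votes are tied is $\gamma_t=\gamma_0(1-t^2)^{(r-1)/2}$, where $\gamma_0\asymp r^{-1/2}$. The first Hoeffding component is $\gamma_t(y-t)$, and the derivative of the parameter in $t$ is $r\gamma_t$. Since $rm^2\to0$,
$$\gamma_m/\gamma_0\to1,\qquad\tilde\theta=r\gamma_0m\{1+o(1)\},\qquad\sigma_n=r\gamma_0\sqrt{\mathbb Ew/n}\asymp\sqrt{r/n}.$$
Divide (6) by $\sigma_n$. The first term tends to $-\rho\,\mathbb E[Yw]/\sqrt{\mathbb Ew}$. The second is
$$(\gamma_m/\gamma_0)(n\mathbb Ew)^{-1/2}\sum_ia_i(Y_i-m),$$
whose summands are i.i.d., centered and uniformly bounded, with variance tending to $\mathbb Ew$. It converges in law to $\mathcal N(0,1)$. The third term is $O_p(\sqrt{r/n})$. ∎

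### A.4 Proof of Theorem 3.1

**Upper bound.** The true error indicators can be coupled to lie below the $\varepsilon_i$. Hence $|\theta^\mu-\theta^*|\le2\mathbb P(W>0)$. Every positive value of $W$ is at least $1$, so for $q>1/12$,
$$\Psi_c\ge\tfrac1{12}\mathbb P(0<W\le c)+\mathbb P(W>c)^2\ge\tfrac1{24}\mathbb P(W>0)^2.$$
This settles the case $q>1/12$. Since the risk never exceeds $4$, we may now assume $q\le1/12$ and $\mathbb P(W>c)\le1/2$.

Let $V_i=\varepsilon_iw_i\mathbf 1\{w_i\le c\}$ and $\omega=\mathbb E\max_{i\le r}V_i$. Each $V_i$ is stochastically smaller than $\varepsilon_iw_i$ conditioned to be at most $c$. Conditioning on $W\le c$ preserves independence, so
$$\omega\le\mathbb E[W\mid W\le c]\le2\mathbb E[W;W\le c].$$
It suffices to bound the risk by $Cq\omega+4\mathbb P(W>c)^2$. For this we may also assume $q\omega\le1/192$.

*Bias.* The mean $P'=\mathbb EM_1$ is the law obtained from $P$ by replacing $Z$ with $\hat Z$ on $\{w>c\}$. The parameters under $P$ and $P'$ differ by at most $2\mathbb P(W>c)$.

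*One unit.* Let $f$ be bounded and put $t=2\omega$. We bound $\mathbb E[(M_1f)^2\mid X]$ in three cases.

- If $w>c$, it equals $f(\hat Z)^2$.
- If $w\le c$ and $u>1/2$, it equals $w\,\mathbb E[f(Z)^2\mid X]$, and $w\le t+2u(w-t)_+$.
- If $w\le c$ and $u\le1/2$, it equals $\mathbb E[f(Z)^2+(w-1)\{f(Z)-f(\hat Z)\}^2\mid X]$, which is at most
$$\mathbb E[f(Z)^2\mid X]+2\{t+(w-t)_+\}\,\mathbb E\big[\mathbf 1\{Z\ne\hat Z\}\{f(Z)^2+f(\hat Z)^2\}\mid X\big].$$
Here an error is no more likely than a correct prediction, so the last expectation is at most $\mathbb E[f(Z)^2\mid X]$. We use this bound on the part multiplied by $t$.

Collect the terms containing $(w-t)_+$ into a measure $\nu$. Then
$$\mathbb E(M_1f)^2\le(1+2t)P'f^2+\nu f^2,\qquad|\nu|\le4\mathbb E(V_1-t)_+.$$
By Markov's inequality, $\mathbb P(\max_iV_i\le t)\ge1/2$. Also,
$$\max_iV_i\ge\sum_{i\le r}(V_i-t)_+\mathbf 1\{V_j\le t\text{ for all }j\ne i\}.$$
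Taking expectations gives $r\mathbb E(V_1-t)_+\le2\omega$, and so $r|\nu|\le8\omega$. Finally,
$$\operatorname{Var}a_1=\mathbb E[w-1;\,w\le c,\ u>1/2]\le2\mathbb EV_1\le2\omega.$$

*Variance.* We have $\eta\le16q\omega\le1$ and $6q(1+2t)\le1$. For any kernel with $|f|\le1$, inequality (8) and Lemma A.2, applied under $P'$, give
$$\operatorname{Var}T[f]\le16\eta^2+17\big\{6q(1+4\omega)\operatorname{Var}_{P'}f+e^{192q\omega}-1\big\}\le Cq\,(\operatorname{Var}_{P'}f+\omega).$$
For $f=\Delta/2$, we have $\operatorname{Var}_{P'}f\le\mathbb P(\max_iV_i>0)\le\omega$. Adding the squared bias proves (a), because clipping cannot increase the error. Taking $f=h$ proves the assertion that follows the theorem.

**Lower bound.** Among the indices $i\le r$ with $\varepsilon_i=1$, let $I$ have the largest weight, with ties broken uniformly at random. Leave $I$ undefined if there is no such index. Put $b(x)=\mathbb P(I=1\mid X_1=x)$. Then $b\le u$. By symmetry, for every $F\ge0$,
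$$r\,\mathbb E[b(X)F(w(X))]=\mathbb E[F(W);W>0].\tag{10}$$
In particular, $r\mathbb Eb\le1$.

For $c\ge1$, define
$$F_c(y)=\min\{1,y/c\},\qquad\Gamma(c)=q^{-1}\mathbb E[F_c(W)^2/W;\,W>0].$$
By dominated convergence, $\Gamma$ is continuous and tends to $0$ at infinity. Choose $c=1$ if $\Gamma(1)\le1$, and otherwise choose $c$ with $\Gamma(c)=1$.

With $\delta=F_c(w)$, identity (10) gives $n\mathbb E[\pi b\delta^2]=\Gamma(c)\le1$. By Lemma A.3, the risk is at least $D^2/220$, where
$$D=\mathbb EF_c(W)=c^{-1}\mathbb E[W;W\le c]+\mathbb P(W>c).$$

It remains to show $\Psi(\pi)\le D^2$. If $\Gamma(1)\le1$, then $D^2=\mathbb P(W>0)^2=\Psi_0$. Otherwise $\Gamma(c)=1$ and $F_c(W)/W\le1/c$ give $qc\le D$. Since also $\mathbb P(W>c)\le D$,
$$\Psi_c\le D\,c^{-1}\mathbb E[W;W\le c]+D\,\mathbb P(W>c)=D^2.\qquad∎$$

### A.5 Proof of Theorem 3.2

Write $D=\mathbb E[\sqrt{\bar u};K]$ and
$$\Lambda=r\,\mathbb E\min\{\bar u,\sqrt{\bar u/n_b}\}=rD/\sqrt{n_b}+r\mathbb E[\bar u;K^c].$$
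Then $\Psi^*=\Lambda^2+r^2\mathbb E\bar u/n$. Note that $r\mathbb E\bar u=\min\{1,r\mathbb Eu\}$.

*(a)* The budget constraint follows from the definition of $\pi^*$. If $\mathbb P(K)=0$, then $\Psi_0\le(r\mathbb E\bar u)^2=\Lambda^2$.

Otherwise $s\ge1/n_b$, so $u=\bar u$ on $K^c$. On $K$,
$$w\le1+\frac{nD}{n_b\sqrt{\bar u}},$$
which is bounded. Choose $c$ above this bound. Then $\mathbb P(W>c)\le r\mathbb E[\bar u;K^c]\le\Lambda$.

To bound $\mathbb E[W;W\le c]$, split the units in $K$ according to whether $u\le s$. For those with $u\le s$, bounding the maximum by the sum gives a contribution of at most
$$r\mathbb E[\bar uw;K]\le r\mathbb E\bar u+nrD^2/n_b\le\Psi^*/q.$$

The units with $u>s$ share a common weight. If they have positive probability, then
$$1=r\mathbb E\bar u\le r\sqrt s\,D+r\mathbb E[\bar u;K^c]\le\sqrt{sn_b}\,\Lambda.$$
Their weight is therefore at most
$$1+\frac{nD}{n_b\sqrt s}\le r\mathbb E\bar u+\frac{n\Lambda^2}{r}=\Psi^*/q.$$
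Altogether, $\Psi_c\le2\Psi^*+\Lambda^2\le3\Psi^*$. Theorem 3.1(a) gives the risk bound.

*(b)* Apply Lemma A.3 twice with $b=\bar u$.

First take $\delta=\min\{1,(n_b\bar u)^{-1/2}\}$. Each query contributes $b\delta^2\le1/n_b$, so the risk is at least $\Lambda^2/220$.

Next take the constant $\delta=(n\mathbb E\bar u)^{-1/2}$, which is at most $1$ by the hypotheses. The expected sum of $b\delta^2$ over all $n$ units equals $1$, so the risk is at least $r^2\mathbb E\bar u/(220n)$.

The larger of these two bounds is at least $\Psi^*/440$. ∎

### A.6 Proof of Proposition 3.3

Since $r\alpha^3=1$, the cap is $s=\alpha^2/2$. Thus $\bar u=\alpha^2/2$ with probability $2\alpha$, and $\bar u=0$ otherwise. It follows that
$$\Psi^*\le\frac{2r^2\alpha^4}{n_b}+\frac rn\le\frac{3r\alpha}{n_b}=\frac{3r^{2/3}}{n_b}.$$

Next, $\mathbb E\sqrt u\ge\alpha$. Hence $\pi_\tau\le n_b/(\alpha n)\le1$ everywhere, and $\pi_\tau\le n_b/n$ on $\{u=\alpha^2\}$. Under $\pi_\tau$,
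$$\mathbb P(W\ge n/n_b)\ge1-(1-\alpha^3)^r\ge1/2.$$
For every $c$, either $\mathbb P(W>c)\ge1/4$ or $\mathbb P(n/n_b\le W\le c)\ge1/4$. Therefore
$$\Psi_c\ge\min\Big\{\frac1{16},\frac r{4n_b}\Big\}=\frac r{4n_b}.\qquad∎$$
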